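# Quantum Violation of a Hardy-Type Inflation Inequality in the Triangle and in Every Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique turns logical tautologies into polynomial inequalities for causal structures with hidden variables. Its best-known example is a five-term cubic inequality for the Triangle scenario, obtained from the Spiral inflation. No quantum violation of any Spiral inequality appears to be known. We show that once a third outcome is admitted, this inequality is violated by two-qubit sources, and by an unbounded factor. The same holds in every ring of at least three parties, without measurement settings.

The inequality remains valid when only one source is classical and the others obey just no-signalling and independence. A violation therefore proves that every source is nonclassical. For quantum models of any finite dimension, a sixfold violation in the Triangle also proves that some measurement is entangled. Both conclusions tolerate a small amount of noise. We further derive a Tsirelson-type version of the inequality, which Popescu–Rohrlich boxes violate. Finally, we show that inequalities from tautologies characterize the classical distributions of every correlation scenario with finitely many outcomes.

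## I. INTRODUCTION

Wolfe, Spekkens and Fritz introduced the inflation technique to find analogues of Bell inequalities for general causal structures [1, 2]. Their main example is a six-observable inflation of the Triangle scenario, later named the Spiral. It copies hidden variables, which quantum theory forbids, and they proposed that the resulting inequalities might separate quantum from classical distributions. One of these is the cubic inequality in Eq. (13) of Ref. [1], which follows from a single tautology in the style of Hardy's argument [3]. Appendix D of that work reports that no quantum violation of it had been found.

Quantum nonclassicality in the Triangle has been established by other routes. Fritz embedded a Bell test using two classical sources [4], and Fraser and Wolfe witnessed his distribution with larger inflations [5]. Renou *et al.* found distributions built from three entangled sources and entangled measurements [6], later generalized to other networks [7]. Those proofs depend on certain probabilities being exactly zero. A noise-tolerant proof of nonclassicality was later obtained from an approximate rigidity theorem [8]. In the noiseless case, the sources and measurements of any quantum model are known to be entangled [9]. Two further examples have recently been certified by very large inflation computations [10, 11].

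Two notions express that a network correlation is more than a disguised Bell test. It is *fully* nonlocal if no source can be classical, even when the other sources are post-quantum [12]. It is *genuinely* nonlocal if it cannot be produced by wiring together separate quantum measurements on the separate sources [13].

We show that the original tautology of Ref. [1] witnesses both properties, for distributions in the family of Ref. [6]. To our knowledge this is the first quantum violation of the Spiral inflation, and the first noise-tolerant proof of either property for that family. No computer assistance is needed. Our violation uses three outcomes, and the two-outcome case remains open.

## II. NOTATION AND DEFINITIONS

The **ring** of size $n\ge3$ has observed variables $A_1,\dots,A_n$ and independent sources $\Lambda_1,\dots,\Lambda_n$. The source $\Lambda_i$ is a parent of $A_i$ and $A_{i+1}$, with indices taken modulo $n$. The Triangle is the case $n=3$. Each $A_i$ takes values in $\{0,1,2\}$.

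Only the following probabilities will matter:

$$
w_i=p(A_i{=}1),\qquad e_i=p(A_i{\neq}0,\ A_{i+1}{=}1),\qquad z=p(A_1=\dots=A_n=0).
$$

From them we form two polynomials,

$$
m=\prod_i w_i,\qquad r=z+\sum_i e_i\prod_{j\neq i,i+1}w_j .
$$

When $m>0$ we also use the ratios

$$
\delta_0=\frac zm,\qquad \delta_i=\frac{e_i}{w_iw_{i+1}}\quad(1\le i\le n),\qquad \Delta=\frac rm=\delta_0+\delta_1+\dots+\delta_n .
$$

In a **classical model**, every source is a random variable.

In a **quantum model**, party $i$ holds finite-dimensional systems $\mathcal L_i$ and $\mathcal R_i$ and measures a POVM on $\mathcal L_i\otimes\mathcal R_i$. The source $\Lambda_i$ is a state on $\mathcal R_i\otimes\mathcal L_{i+1}$. The dimensions are arbitrary. The model has **PPT measurements** if every POVM element has a positive partial transpose with respect to $\mathcal R_i$. This includes all separable measurements, and hence all adaptive wirings of measurements made separately on $\mathcal L_i$ and $\mathcal R_i$.

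In a **hybrid model**, one source is classical. Relabel so that it is $\Lambda_n$, with value $\lambda$. We require distributions $Q(a_1\dots a_n|\lambda,\lambda')$, describing what happens when $A_1$ is given $\lambda$ and $A_n$ is given $\lambda'$. The observed distribution must be $\mathbb E_\lambda\, Q(\cdot|\lambda,\lambda)$, and for every $k$,

$$
\sum_{a_k}Q(a_1\dots a_n|\lambda,\lambda')=Q(a_1\dots a_{k-1}|\lambda)\;Q(a_{k+1}\dots a_n|\lambda'). \tag{1}
$$

An empty factor equals one. Equation (1) expresses no-signalling and independence on the line that remains when the ring is opened at $\Lambda_n$. It holds when the other sources come from any causal generalized probabilistic theory [14], because ignoring party $k$ splits the line in two. A distribution with no hybrid model, for any choice of the classical source, is fully nonlocal.

## III. A HARDY-TYPE PARADOX WITHOUT SETTINGS

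We begin with the Triangle. Call the parties $A,B,C$, with parents $(X,Y)$, $(Y,Z)$ and $(Z,X)$ respectively. The Spiral inflation adds three copies $A',B',C'$, with parents $(X,Y')$, $(Y,Z')$ and $(Z,X')$, where $X',Y',Z'$ are fresh copies of the sources.

Either $A,B,C$ are all zero or one of them is not. Hence

$$
\mathsf{And}[A'{=}1,B'{=}1,C'{=}1]\implies
\mathsf{Or}\begin{bmatrix}
\mathsf{And}[A{=}0,\ B{=}0,\ C{=}0]\\
\mathsf{And}[A{\neq}0,\ B'{=}1,\ C'{=}1]\\
\mathsf{And}[A'{=}1,\ B{\neq}0,\ C'{=}1]\\
\mathsf{And}[A'{=}1,\ B'{=}1,\ C{\neq}0]
\end{bmatrix}. \tag{2}
$$

The three primed variables have disjoint ancestries. The pair $(A,B')$ is distributed like $(A,B)$ and shares no ancestor with $C'$, and the other pairs behave likewise. The union bound therefore gives, for every classical model,

$$
\begin{aligned}
p(A{=}1)\,p(B{=}1)\,p(C{=}1)\le{}& p(A{=}B{=}C{=}0)+p(A{\neq}0,B{=}1)\,p(C{=}1)\\
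&+p(B{\neq}0,C{=}1)\,p(A{=}1)+p(C{\neq}0,A{=}1)\,p(B{=}1).
\end{aligned} \tag{3}
$$

The tautology (2) is Eq. (27) of Ref. [1], with one change: the event tested on a variable need not be the event tested on its copy. If the outcome 2 never occurs, Eq. (3) is exactly Eq. (13) there.

For a general ring, give each $A_i$ a copy $A_i'$ whose parents are $\Lambda_{i-1}$ and a fresh copy of $\Lambda_i$. Suppose all the copies equal 1. Then either all the originals equal 0, or for some $i$ we have $A_i\neq0$ and $A'_j=1$ for all $j\neq i$. The same factorizations give

$$
m\le r. \tag{4}
$$

For $m>0$ this reads $\Delta\ge1$.

**Theorem 1.** *For every $n\ge3$ and $0<q<1$, the ring has a quantum model with two-qubit sources and three-outcome projective measurements for which*

$$
w_i=q(1-q),\qquad e_i=q^3(1-q),\qquad z=0 .
$$

*Thus $\delta_0=0$ and $\delta_i=q/(1-q)$ for $i\ge1$. Inequality (4) is violated whenever $q<1/(n+1)$, and $m/r\to\infty$ as $q\to0$.*

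*Proof.* Each source emits

$$
|\psi\rangle=\sqrt{1-q}\,|00\rangle+\sqrt q\,|11\rangle .
$$

Fix a phase $\omega$ with $\omega^n=-1$, and put $|\chi\rangle=\sqrt{1-q}\,|11\rangle+\omega\sqrt q\,|00\rangle$. Each party measures the projectors

$$
\Pi_0=|01\rangle\langle01|+|\chi\rangle\langle\chi|,\qquad \Pi_1=|10\rangle\langle10|,\qquad \Pi_2=\mathbb 1-\Pi_0-\Pi_1 .
$$

The global state is a superposition of cyclic bit strings $x_1\dots x_n$, in which party $i$ holds $|x_{i-1}x_i\rangle$. Outcome 1 means $x_{i-1}=1$ and $x_i=0$, so $w_i=q(1-q)$.

Given $A_{i+1}=1$, party $i$ holds $|01\rangle$ with probability $1-q$ and $|11\rangle$ with probability $q$. The first state always gives outcome 0. The second fails to do so with probability $q$. Hence $e_i=q(1-q)\cdot q^2$.

Every nonconstant cyclic string contains the pattern $10$, so it is annihilated by $\Pi_0^{\otimes n}$. Both constant strings are sent to multiples of $|\chi\rangle^{\otimes n}$. Their total amplitude is

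$$
\big(q(1-q)\big)^{n/2}\,(1+\bar\omega^{\,n})=0 .
$$

Therefore $z=0$. ∎

For the Triangle, take $\omega=-1$. The model then belongs to the family of Ref. [6], with two of its four outcomes merged. At $q=1/6$, Eq. (3) would require

$$
\frac{125}{46656}\le\frac{75}{46656}.
$$

The paradox can be read as follows. Outcome 1 at any party almost guarantees outcome 0 at the preceding party. Classically, that guarantee must be carried by the source the two parties share. The sources are independent, so sometimes all of them carry it, and then everyone should usually output 0. In the quantum model, interference removes this event entirely.

Equation (3) makes no assumption that any probability vanishes, so it applies directly to noisy data. Appendix A shows that the violation at $q=1/6$ survives $0.8\%$ white noise on each source. For comparison, Ref. [8] reports about $0.5\%$, for nonclassicality alone.

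## IV. FAILURE OF MODELS WITH ONE CLASSICAL SOURCE

The derivation of Eq. (4) copied every source. In fact it suffices that one source can be copied.

**Theorem 2.** *Every hybrid model of a ring of size $n\ge3$ satisfies $m\le r$. Consequently, every violation of Eq. (4) is fully nonlocal.*

The proof opens the ring at the classical source and moves along the resulting line. It uses a recursion of the kind familiar from the Lovász local lemma [15].

*Proof.* We may assume $m>0$. Since Eq. (4) is cyclically symmetric, we may take $\Lambda_n$ to be the classical source.

*Step 1: Open the ring.* Fix $\lambda$, and let

$$
Q_\lambda=\mathbb E_{\lambda'}\,Q(\cdot|\lambda,\lambda'),
$$

where $\lambda'$ is an independent sample of $\Lambda_n$. Equation (1) has three consequences.

- Under $Q_\lambda$, the variables before any position are independent of those after it.
- The marginal of $Q_\lambda$ on $A_2,\dots,A_n$ is the observed marginal.
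- The marginal of $Q_\lambda$ on $A_1,\dots,A_{n-1}$ agrees with that of $Q(\cdot|\lambda,\lambda)$.

With probabilities taken under $Q(\cdot|\lambda,\lambda)$, define

$$
Z_k=p(A_1=\dots=A_k=0),\quad h=p(A_1{=}1),\quad f=p(A_1{\neq}0,A_2{=}1),\quad g=p(A_n{\neq}0),
$$

and set $Z_0=1$. All of these depend on $\lambda$. Because $n\ge3$, the variables $A_1$ and $A_n$ are independent given $\lambda$. Averaging over $\lambda$ therefore gives

$$
\mathbb E Z_n=z,\qquad \mathbb E h=w_1,\qquad \mathbb E f=e_1,\qquad \mathbb E[hg]=e_n. \tag{5}
$$

*Step 2: Derive a recursion.* For $1\le k\le n-1$, consider the event

$$
A_1=\dots=A_{k-1}=0,\qquad A_{k+1}=1 .
$$

Its probability under $Q_\lambda$ is $Z_{k-1}w_{k+1}$. The part on which $A_k=0$ has probability at most $Z_k$. The part on which $A_k\neq0$ has probability $f$ if $k=1$. If $k\ge2$, it has probability at most $Z_{k-2}e_k$, as we see by dropping the condition on $A_{k-1}$. Thus

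$$
Z_1\ge w_2-f,\qquad Z_k\ge Z_{k-1}w_{k+1}-Z_{k-2}\,e_k\quad(2\le k\le n-1).
$$

For the last party we work under $Q(\cdot|\lambda,\lambda)$. Dropping the condition on $A_{n-1}$ gives

$$
Z_n\ge Z_{n-1}-Z_{n-2}\,g .
$$

Put $y_{-1}=y_0=1$, $y_k=Z_k/(w_2\cdots w_{k+1})$ for $1\le k<n$, and $y_n=Z_n/(w_2\cdots w_n)$. Put $d_1=f/w_2$, $d_k=\delta_k$ for $1<k<n$, and $d_n=g/w_n$. The inequalities above become

$$
y_k\ge y_{k-1}-d_k\,y_{k-2}\qquad(1\le k\le n). \tag{6}
$$

*Step 3: Solve the recursion.* Write $D_k=d_1+\dots+d_k$, with $D_0=0$. We claim that $y_n\ge1-D_n$. This is trivial if $D_n\ge1$. Otherwise, we show by induction that

$$
y_k\ge \frac{1-D_k}{1-D_{k-1}}\;y_{k-1}>0 . \tag{7}
$$

We have $y_{k-1}\ge(1-D_{k-1})\,y_{k-2}$, trivially for $k=1$ and by the induction hypothesis for $k\ge2$. Substituting this into Eq. (6) gives Eq. (7). Multiplying Eq. (7) over $k$ proves the claim.

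*Step 4: Average.* Using $0\le h\le1$ and Eq. (5),

$$
\frac{z}{w_2\cdots w_n}\ \ge\ \mathbb E[h\,y_n]\ \ge\ w_1-\frac{e_1}{w_2}-w_1\sum_{k=2}^{n-1}\delta_k-\frac{e_n}{w_n}\ =\ w_1\Big(1-\sum_{k=1}^n\delta_k\Big).
$$

Dividing by $w_1$ gives $\Delta\ge1$. ∎

In particular, an embedded Bell test of the kind in Ref. [4] cannot violate Eq. (3), however strong its nonlocal source is.

## V. FAILURE OF UNENTANGLED MEASUREMENTS

We now allow arbitrary quantum sources and restrict the measurements.

**Theorem 3.** *Every quantum model of a ring of size $n\ge3$ with PPT measurements and $m>0$ satisfies*

$$
\sqrt{\delta_0}+\prod_{i=1}^n\big(1+\sqrt{\delta_i}\big)\ \ge\ 2 . \tag{8}
$$

The proof bounds the contraction of a ring by Hilbert–Schmidt norms, as in the quantum Finner inequality [16]. The additional idea is to contract the state against a filtered copy of itself. A partial transposition then relates each norm to an observed probability.

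*Proof.* *Step 1: Filter the sources.* Purify each source, give the purifying system to one of its two parties, and restrict every system to the support of its state. These operations preserve the distribution and the PPT property. Each source is now a vector $\psi_i$ of full Schmidt rank.

Let $\rho_i$ be the state of $\mathcal L_i$, and let $N_i$ be the effect for the event $A_i\neq0$. Writing $\Gamma$ for transposition on $\mathcal R_i$, we have $0\le N_i^\Gamma\le\mathbb 1$.

Let $G_i$ be the operator on $\mathcal L_i$ obtained by averaging the effect for $A_i=1$ over the state of $\mathcal R_i$. Then $0\le G_i\le\mathbb 1$ and $\operatorname{Tr}\rho_iG_i=w_i$. Define

$$
\varphi_i=(\mathbb 1\otimes G_{i+1})\psi_i,\qquad
\tau_i=\operatorname{Tr}_{\mathcal L_{i+1}}|\varphi_i\rangle\langle\psi_i|,\qquad
\sigma_i=\operatorname{Tr}_{\mathcal L_{i+1}}|\varphi_i\rangle\langle\varphi_i| .
$$

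The operator $\tau_i$ is the subnormalized state of $\mathcal R_i$ given $A_{i+1}=1$. Since $G_{i+1}^2\le G_{i+1}$ and $n\ge3$,

$$
0\le\sigma_i\le\tau_i,\qquad \operatorname{Tr}\tau_i=w_{i+1},\qquad \operatorname{Tr}\big[N_i(\rho_i\otimes\tau_i)\big]=e_i . \tag{9}
$$

Put $\Psi=\bigotimes_i\psi_i$ and $\Phi=\bigotimes_i\varphi_i$. Then $\langle\Psi|\Phi\rangle=m$ and $\|\Phi\|^2\le m$.

*Step 2: Bound the transfer maps.* Give the operators on $\mathcal L_i$ the Hilbert space norm $\|X\|_{(i)}=\|X\rho_i^{-1/2}\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Define a linear map from these to the operators on $\mathcal L_{i+1}$ by

$$
T_i(X)=\operatorname{Tr}_{\mathcal L_i\mathcal R_i}\big[N_i\,(X\otimes|\varphi_i\rangle\langle\psi_i|)\big].
$$

We need three estimates:

$$
\|G_i\rho_i\|_{(i)}\le\sqrt{w_i},\qquad
|\operatorname{Tr}T_i(X)|\le\sqrt{w_{i+1}e_i}\;\|X\|_{(i)},\qquad
\|T_i\|_{\rm HS}\le\sqrt{e_i}. \tag{10}
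$$

Here $\|T_i\|_{\rm HS}$ is the Hilbert–Schmidt norm of $T_i$ as a map between the Hilbert spaces just defined.

The first estimate is the inequality $\operatorname{Tr}\rho_iG_i^2\le w_i$.

For the second, let $M=\operatorname{Tr}_{\mathcal R_i}[N_i(\mathbb 1\otimes\tau_i)]$. By Eq. (9), $0\le M\le w_{i+1}\mathbb 1$ and $\operatorname{Tr}\rho_iM=e_i$. Hence

$$
|\operatorname{Tr}T_i(X)|=|\operatorname{Tr}MX|\le\sqrt{\operatorname{Tr}\rho_iM^2}\;\|X\|_{(i)}\le\sqrt{w_{i+1}e_i}\;\|X\|_{(i)} .
$$

For the third, use Schmidt bases to write

$$
\rho_i=\sum_a\mu_a|a\rangle\langle a|,\qquad \psi_i=\sum_b\sqrt{\nu_b}\,|bb\rangle,\qquad \varphi_i=\sum_{c,d}F_{cd}|cd\rangle .
$$

Then $\sigma_i=FF^\dagger$. The operators $\sqrt{\mu_a}\,|a'\rangle\langle a|$ and $\sqrt{\nu_b}\,|d\rangle\langle b|$ form orthonormal bases of the domain and codomain of $T_i$. In these bases the entries of $T_i$ are

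$$
\sqrt{\mu_a}\sum_c\langle ab|N_i|a'c\rangle F_{cd}
=\langle ad|\,(\rho_i^{1/2}\otimes F^{T})\,N_i^\Gamma\,|a'b\rangle .
$$

Summing their squared moduli gives

$$
\|T_i\|_{\rm HS}^2=\operatorname{Tr}\big[(N_i^\Gamma)^2(\rho_i\otimes\sigma_i^T)\big]
\le\operatorname{Tr}\big[N_i^\Gamma(\rho_i\otimes\sigma_i^T)\big]
=\operatorname{Tr}\big[N_i(\rho_i\otimes\sigma_i)\big]\le e_i .
$$

The first inequality in this line is the only use of the PPT assumption.

*Step 3: Contract along arcs.* For a nonempty set $I$ of parties, write $N_I=\bigotimes_{i\in I}N_i$. We claim that

$$
|\langle\Psi|N_I|\Phi\rangle|\le m\prod_{i\in I}\sqrt{\delta_i}. \tag{11}
$$

If $I$ is the whole ring, $\langle\Psi|N_I|\Phi\rangle$ is the trace of the linear map $T_n\cdots T_1$. Its modulus is at most

$$
\prod_i\|T_i\|_{\rm HS}\le\prod_i\sqrt{e_i}=m\prod_i\sqrt{\delta_i}.
$$

Otherwise $I$ is a union of maximal arcs, and different arcs touch different sources. The amplitude factorizes accordingly. A source $\Lambda_k$ touching no arc contributes $\langle\psi_k|\varphi_k\rangle=w_{k+1}$. An arc $i,\dots,j$ touches the sources $\Lambda_{i-1},\dots,\Lambda_j$ and contributes $\operatorname{Tr}\,T_j\cdots T_i(G_i\rho_i)$. By Eq. (10), the modulus of this factor is at most

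$$
\sqrt{w_i\,w_{j+1}}\prod_{k=i}^j\sqrt{e_k}\ =\ w_iw_{i+1}\cdots w_{j+1}\prod_{k=i}^j\sqrt{\delta_k}.
$$

Each source $\Lambda_k$ thus supplies exactly one factor $w_{k+1}$, which proves Eq. (11).

*Step 4: Expand.* Let $S=\bigotimes_i(\mathbb 1-N_i)$ be the effect for the event that all outcomes are 0. Expanding the product and applying Eq. (11),

$$
|\langle\Psi|S|\Phi\rangle|\ \ge\ m\Big(2-\prod_{i=1}^n\big(1+\sqrt{\delta_i}\big)\Big).
$$

The Cauchy–Schwarz inequality gives $|\langle\Psi|S|\Phi\rangle|\le\sqrt{zm}=m\sqrt{\delta_0}$. Together these prove Eq. (8). ∎

**Corollary 3.1.** *In the Triangle, every quantum model with PPT measurements and $m>0$ has $\Delta>1/6$.*

*Proof.* Suppose $\Delta\le1/6$, and define $t\ge0$ by $3t^2=\delta_1+\delta_2+\delta_3$. Then $t<0.236$, so the product in Eq. (8) is at most $(1+t)^3\le1+3.77\,t$. By Cauchy–Schwarz,

$$
\sqrt{\delta_0}+3.77\,t\le\sqrt{(1+3.77^2/3)\,\Delta}<1 .
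$$

This contradicts Eq. (8). ∎

**Corollary 3.2.** *Let $n\ge3$ and $0<q\le1/(3n^2)$, or let $n=3$ and $0<q\le1/17$. The distribution of Theorem 1 has a neighbourhood in which no distribution admits a hybrid model or a quantum model with PPT measurements.*

*Proof.* In the first case $q/(1-q)<(\ln2/n)^2$, so the left side of Eq. (8) is less than 2. In the second case it is at most $(5/4)^3<2$. In both cases $q<1/(n+1)$, so Eq. (4) is violated as well. The violations are strict, and all the quantities involved are continuous where $m>0$. ∎

These distributions are therefore both fully and genuinely nonlocal, and they remain so under sufficiently small noise of any kind.

## VI. A TSIRELSON INEQUALITY FROM A BROADCASTING INFLATION

Ref. [1] asks whether inflations that broadcast hidden variables can be adapted to give constraints on quantum models. For the tautology (2) they can. The resulting bound shows that quantum theory approaches the exact paradox $r=0<m$ only as $m$ tends to zero.

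**Theorem 4.** *Every quantum model of a ring of size $n\ge3$ satisfies*

$$
m^2\le(1+m)\,r. \tag{12}
$$

*A ring in which each source consists of one shared bit and one Popescu–Rohrlich box attains $r=0$ and $m=8^{-n}$, violating Eq. (12).*

*Proof.* Assume $m>0$. Define $\psi_i,\rho_i,\tau_i,N_i,\Psi$ and $S$ as in the proof of Theorem 3. Those definitions and Eq. (9) did not use the PPT property.

In the Schmidt bases of $\psi_i$, both of its marginals equal a diagonal matrix $\nu$, and $\tau_i\le\nu$. This time take

$$
\varphi_i=\sum_{c,d}\big(\tau_i^{1/2}\big)_{cd}\,|cd\rangle,\qquad \Phi=\bigotimes_i\varphi_i .
$$

The marginals of $\varphi_i$ are $\tau_i$ on $\mathcal R_i$ and $\tau_i^T\le\rho_{i+1}$ on $\mathcal L_{i+1}$. Hence $\|\Phi\|^2=m$ and $\langle\Phi|N_i|\Phi\rangle\le m\delta_i$. Since $\mathbb 1-S\le\sum_iN_i$,

$$
\langle\Phi|(\mathbb 1-S)|\Phi\rangle\le r-z .
$$

Operator monotonicity of the square root gives

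$$
\langle\psi_i|\varphi_i\rangle=\operatorname{Tr}\nu^{1/2}\tau_i^{1/2}\ge\operatorname{Tr}\tau_i=w_{i+1}.
$$

Applying Cauchy–Schwarz to each term, and then to their sum,

$$
m\le\langle\Psi|S|\Phi\rangle+\langle\Psi|(\mathbb 1-S)|\Phi\rangle\le\sqrt{mz}+\sqrt{r-z}\le\sqrt{(1+m)\,r}.
$$

This proves Eq. (12).

For the second claim, let $\Lambda_i$ carry a uniform bit $x_i$ and a box [17]. At party $i$ the box has input $u_i$ and output $o_i$. At party $i+1$ it has input $v_i$ and output $o_i'$. Each output is uniform, and $o_i\oplus o_i'=u_iv_i$.

Party $i$ first inputs $v_{i-1}=x_i$ and receives $o'_{i-1}$. It then inputs $u_i=o'_{i-1}$, except that party 1 inputs $u_1=o'_n\oplus1$. Finally it announces

$$
A_i=\begin{cases}
0&\text{if }x_i=1\text{ and }o_i=0,\\
1&\text{if }x_{i-1}=1,\ x_i=0\text{ and }o'_{i-1}=0,\\
2&\text{otherwise.}
\end{cases}
$$

Then $w_i=1/8$. If $A_{i+1}=1$, then $x_i=1$ and $v_i=0$, so $o_i=o_i'=0$ and $A_i=0$. Thus $e_i=0$.

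If every party announced 0, we would have $v_i=1$ and $o_i=0$, and so $o_i'=u_i$, for every $i$. Following this around the ring gives $o_n'=o_n'\oplus1$, which is impossible. Thus $z=0$. ∎

Other Triangle distributions generated by no-signalling boxes are studied in Refs. [18, 19]. Table I collects our bounds.

**TABLE I.** Possible values of $\Delta=r/m$ in the Triangle, for $m>0$.

| Resources | Constraint on $\Delta$ |
|---|---|
| At least one classical source | $\Delta\ge1$ |
| Quantum sources, PPT measurements | $\Delta>1/6$ |
| Quantum sources, arbitrary measurements | $\Delta\ge m/(1+m)$, with infimum $0$ |
| Wired Popescu–Rohrlich boxes | $\Delta=0$ is attained |

## VII. SUFFICIENCY OF TAUTOLOGIES

In Ref. [1], tautologies are presented as a fast but less general substitute for quantifier elimination. If the inflation may be enlarged, no generality is lost.

Consider a correlation scenario [4], in which all edges run from $\ell$ independent sources to observed variables. Assume that every observed variable has a parent and that the set $\Omega$ of joint outcomes is finite. We use the theorem that the set of classical distributions of such a scenario is closed [20].

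**Theorem 5.** *Suppose that $P$ is not classical in such a scenario. Then there is a disjunction of value assignments on an inflation that is always true, and whose union bound is a polynomial inequality violated by $P$. The ratio of its two sides at $P$ can be made arbitrarily large.*

*Proof.* Let $\varepsilon>0$ be the distance from $P$ to the classical set in the maximum norm. Make $K$ copies of each source, indexed by $\mathbb Z_K$. Make one copy of each observed variable for every choice of copies of its parents.

Each $j\in\mathbb Z_K^\ell$ selects a copy of the original scenario, with joint outcome $O(j)\in\Omega$. For $t\in\mathbb Z_K^\ell$, let $F_t$ be the empirical distribution of the $K$ outcomes

$$
O\big(t+(k,\dots,k)\big),\qquad k\in\mathbb Z_K .
$$

Fix any values for all the inflated observed variables. The distribution of $O(j)$ for uniformly random $j$ is classical, since the coordinates of $j$ serve as independent sources. It is also the average of $F_t$ over $t$. By convexity of the norm, some $F_t$ is at distance at least $\varepsilon$ from $P$.

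Let $\mathcal B\subseteq\Omega^K$ be the set of strings whose empirical distribution is at least that far from $P$. We have proved a tautology: for some $t$, the $K$ outcomes listed above form a string in $\mathcal B$. For fixed $t$, these $K$ copies of the scenario have disjoint ancestries. The union bound therefore reads

$$
1\le K^\ell\sum_{(o_1,\dots,o_K)\in\mathcal B}p(o_1)\cdots p(o_K),
$$

and it holds for every classical distribution. At $P$, Hoeffding's inequality [21] bounds the right side by $2|\Omega|K^\ell\exp(-2K\varepsilon^2)$. This tends to zero as $K$ grows. ∎

Reading an assignment on the inflation as a classical model is the idea behind the convergence theorem of Navascués and Wolfe [22], which concerns the full linear program. Theorem 5 shows that a single union bound is already enough. For Bell scenarios, related logical descriptions of inequalities were given by Abramsky and Hardy [23].

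## VIII. CONCLUSIONS

The Spiral inflation does distinguish quantum from classical distributions. With a third outcome, its simplest tautology gives a five-term inequality that two-qubit sources violate. Any violation shows that all three sources are nonclassical. Within quantum theory, a sixfold violation shows that some measurement is entangled. The same few probabilities also separate quantum theory from wired Popescu–Rohrlich boxes.

Several questions remain. We have not decided whether the two-outcome inequalities in Appendix D of Ref. [1] admit quantum violations. Theorem 3 certifies one entangled measurement, and a similarly short inequality certifying all of them would be valuable. The best quantum trade-off is also unknown: in the Triangle, our models have $\Delta$ of order $m^{1/3}$, while Theorem 4 only forces order $m$. Finally, the absolute violation is small, about $10^{-3}$ at $q=1/6$. Other tautologies, possibly on larger inflations, may give experimentally more convenient tests.

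---

[1] E. Wolfe, R. W. Spekkens, and T. Fritz, "Polynomial inequalities for causal inference with hidden variables," manuscript dated March 29, 2016.

[2] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation technique for causal inference with latent variables," J. Causal Inference **7**, 20170020 (2019).

[3] L. Hardy, "Nonlocality for two particles without inequalities for almost all entangled states," Phys. Rev. Lett. **71**, 1665 (1993).

[4] T. Fritz, "Beyond Bell's theorem: correlation scenarios," New J. Phys. **14**, 103001 (2012).

[5] T. C. Fraser and E. Wolfe, "Causal compatibility inequalities admitting quantum violations in the triangle structure," Phys. Rev. A **98**, 022113 (2018).

[6] M.-O. Renou, E. Bäumer, S. Boreiri, N. Brunner, N. Gisin, and S. Beigi, "Genuine quantum nonlocality in the triangle network," Phys. Rev. Lett. **123**, 140401 (2019).

[7] M.-O. Renou and S. Beigi, "Nonlocality for generic networks," Phys. Rev. Lett. **128**, 060401 (2022).

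[8] S. Boreiri, B. Ulu, N. Brunner, and P. Sekatski, "Noise-robust proofs of quantum network nonlocality," arXiv:2311.02182.

[9] P. Sekatski, S. Boreiri, and N. Brunner, "Partial self-testing and randomness certification in the triangle network," Phys. Rev. Lett. **131**, 100201 (2023).

[10] V. Gitton and R. Renner, "The Elegant Joint Measurement is non-classical in the triangle network," arXiv:2510.15143.

[11] E. Don, J. Bavaresco, P. Lipka-Bartosik, N. Gisin, N. Brunner, and A. Pozas-Kerstjens, "Minimal example of quantum network Bell nonlocality," arXiv:2605.00981.

[12] A. Pozas-Kerstjens, N. Gisin, and A. Tavakoli, "Full network nonlocality," Phys. Rev. Lett. **128**, 010403 (2022).

[13] I. Šupić, J.-D. Bancal, Y. Cai, and N. Brunner, "Genuine network quantum nonlocality and self-testing," Phys. Rev. A **105**, 022206 (2022).

[14] J. Henson, R. Lal, and M. F. Pusey, "Theory-independent limits on correlations from generalized Bayesian networks," New J. Phys. **16**, 113043 (2014).

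[15] J. B. Shearer, "On a problem of Spencer," Combinatorica **5**, 241 (1985).

[16] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, "Limits on correlations in networks for quantum and no-signaling resources," Phys. Rev. Lett. **123**, 070403 (2019).

[17] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," Found. Phys. **24**, 379 (1994).

[18] J.-D. Bancal and N. Gisin, "Nonlocal boxes for networks," Phys. Rev. A **104**, 052212 (2021).

[19] A. Pozas-Kerstjens, A. Girardin, T. Kriváchy, A. Tavakoli, and N. Gisin, "Post-quantum nonlocality in the minimal triangle scenario," arXiv:2305.03745.

[20] D. Rosset, N. Gisin, and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," arXiv:1709.00707.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc. **58**, 13 (1963).

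[22] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," J. Causal Inference **8**, 70 (2020).

[23] S. Abramsky and L. Hardy, "Logical Bell inequalities," Phys. Rev. A **85**, 062114 (2012).

## Appendix A: White Noise in the Triangle

Take the model of Theorem 1 with $n=3$ and $\omega=-1$. Replace each source by $(1-\eta)|\psi\rangle\langle\psi|+\eta\,\mathbb 1/4$. Arrange the diagonal entries of this state, and those of $\Pi_0$, as matrices indexed by the two qubits:

$$
D=\begin{pmatrix}(1-\eta)(1-q)+\eta/4&\eta/4\\ \eta/4&(1-\eta)q+\eta/4\end{pmatrix},\qquad
E=\begin{pmatrix}q&1\\0&1-q\end{pmatrix}.
$$

A single qubit has value 1 with probability $s=D_{11}+\eta/4$. The counting used in Theorem 1 now gives

$$
w_i=s(1-s),\qquad e_i=(1-s)\Big[q\,s\,D_{11}+\frac\eta4\big(1-q(1-s)\big)\Big].
$$

The only off-diagonal entries of the sources and of $\Pi_0$ connect $|00\rangle$ with $|11\rangle$. A term contributing to $z$ is therefore either diagonal everywhere or off-diagonal everywhere. Hence

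$$
z=\operatorname{Tr}\big[(ED)^3\big]-2\big[(1-\eta)\,q(1-q)\big]^3 .
$$

At $q=1/6$ and $\eta=0.008$ these formulas give $w_i\approx0.140660$, $e_i\approx0.005354$ and $z\approx0.000466$. Therefore

$$
m\approx2.783\times10^{-3}\ >\ r\approx2.725\times10^{-3}.
$$

By Theorem 2, this noisy distribution is fully nonlocal.
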